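\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\DeclareMathOperator{\geom}{Geo}
\DeclareMathOperator{\bern}{Bernoulli}
\DeclareMathOperator{\betad}{Beta}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}

\title{A Lossless Integer Encoding of Noisy Top-$k$ with Gap\\
on Discretized Inputs, and Lower Bounds on Its Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy Top-$k$ with Gap privately selects $k$ of $n$ queries and reports real-valued gaps between them. Its floating-point secure implementation, due to Ding et al., rounds the query answers to multiples of a resolution $\gamma$ and releases rounded gaps. We show that, on such inputs, the information lost by rounding the gaps can be kept in full. We give an integer-only algorithm whose output can be post-processed into an exact sample of the \emph{unrounded} mechanism. It has the same pure privacy parameter $\epsilon$ when $\epsilon\gamma\le k/2$, which refining the grid always achieves. Its output consists of $k$ indices, $k$ integer gaps and one further integer between $1$ and $n-k$.

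We prove that this extra factor of $n-k$ in the number of possible outputs is necessary, even without privacy, up to a factor $1+o(1)$ when gaps are clamped at $T$ grid steps and $T/k\to\infty$. If a sufficiently small total variation error $\delta$ is allowed, $\epsilon\gamma\le k/2$ and $T\ge4k$, the optimal factor is $\Theta(\min\{n-k,\ \log(1/\delta)/\log(2k/(\epsilon\gamma))\})$. Rounding the gaps more finely requires a factor $\Omega(\delta^{-k/2})$ when the other parameters are fixed.
\end{abstract}

\section{Introduction}\label{sec:intro}

Proofs of differential privacy \cite{dp} usually assume exact real arithmetic, and their conclusions can fail when the algorithm is run in floating point \cite{mironov}. Noisy Top-$k$ with Gap \cite{freegap,freegap2} relies on this assumption. It adds exponential noise to $n$ query answers and reports the $k$ best queries, together with the gap between each of them and the next best. The gaps cost no additional privacy budget, but they are real numbers.

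Ding et al.\ \cite{secure} showed how to run this mechanism safely on a finite computer. Their algorithm rounds the query answers to multiples of a resolution $\gamma$. Using integer arithmetic only, it then samples the output of the ideal mechanism with every gap rounded down. It is therefore a post-processing of the ideal mechanism. This makes it private, and it also makes it less informative than the mechanism that it implements.

We ask how far this loss can be reduced. The strongest answer would reverse the direction of the post-processing. The curator would publish a few integers, at the same privacy cost, and anyone could turn them into an exact sample of the ideal real-valued output. Every utility guarantee of the ideal mechanism would then hold without a rounding term. Real arithmetic would occur only after publication, where numerical errors cannot harm privacy.

The obstacle is the last gap. It involves the best \emph{unselected} query, whose fractional part depends on the number $N$ of unselected queries that share its integer part. The integer gaps do not determine $N$, and publishing $N$ has a privacy cost that grows linearly with $n$. We show that a certain randomized version of $N$ is free to publish and suffices for exact reconstruction. We then show that the resulting message is essentially as short as possible.

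Throughout, the queries have sensitivity $1$, their answers are multiples of $\gamma$, and $\epsilon$ is rational, as in \cite{secure}. Put $\lambda=\epsilon\gamma/(2k)$. When counting outputs, we clamp each gap at $T$ grid steps. The algorithm of \cite{secure} then has $(n)_k(T+1)^k$ possible outputs, where $(n)_k=n!/(n-k)!$. Our results are the following.
\begin{enumerate}
\item \textbf{A lossless implementation.} We give an integer-only algorithm of which the ideal mechanism is an exact post-processing (Theorem~\ref{thm:lossless}). It draws one geometric variable per query and never refines the noise. It is $\epsilon$-differentially private when $\lambda\le1/4$ (Theorem~\ref{thm:privacy}), a condition that can be met for every $\epsilon$ by subdividing the grid. After clamping, it has at most $(n)_k(T+2)^k(n-k)$ outputs.

\item \textbf{A matching lower bound.} Every lossless implementation, private or not, has at least $(n)_k(T-1)^k(n-k)$ outputs (Theorem~\ref{thm:exactlb}). For $\lambda\le1/4$ and $T/k\to\infty$, removing the loss thus costs exactly $\log_2(n-k)+o(1)$ additional output bits.

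\item \textbf{The cost of a small error.} Let $\lambda\le1/4$, $T\ge4k$ and $0<\delta\le\lambda^{18k}$. The number of outputs needed to reproduce the ideal mechanism within total variation distance $\delta$ is
\[
\Theta\Big((n)_k\,T^k\,\min\Big\{n-k,\ \frac{\log(1/\delta)}{\log(1/\lambda)}\Big\}\Big),
\]
with absolute constants, and our private algorithm attains this bound (Corollary~\ref{cor:tight}).

\item \textbf{A limit on finer rounding.} For fixed $n$, $k$ and $\lambda$, running the algorithm of \cite{secure} at resolution $\gamma/\ell$ leaves an error of $\Omega(1/\ell^2)$ under every post-processing (Theorem~\ref{thm:rounding}). As $\delta\to0$, it therefore needs $\frac k2\log_2(1/\delta)-O(1)$ additional bits. For $\lambda\le1/4$ we need at most $\log_2\log_2(1/\delta)+O(1)$, and never more than $\log_2(n-k)+O(1)$.
\end{enumerate}

Sections~\ref{sec:related} and~\ref{sec:background} cover earlier work and definitions. Section~\ref{sec:alg} describes the algorithms and Section~\ref{sec:proofs} analyzes them. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} concludes.

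\section{Related Work}\label{sec:related}

Mironov \cite{mironov} showed that floating-point noise can reveal the value that it is meant to hide. One remedy is to use discrete noise \cite{grs} and sample it exactly \cite{cks}. Another is to sample a rounded version of the continuous mechanism exactly. Interval refining \cite{haney}, the dithered Gaussian mechanism \cite{dither} and the implementation of Ding et al.\ \cite{secure} all take the second route.

Noisy Max with exponential noise and no gap is equivalent to permute-and-flip \cite{pf,pfrnm}. Its output is already discrete, and it can be run with geometric noise and uniform tie-breaking \cite{secure}. Ding et al.\ \cite{secure} consider the same substitution in the presence of gaps and set it aside, because the known privacy proof degrades with the number of ties. Our algorithm starts from that substitution and publishes one more value. We also use two ideas from their analysis: exponential noise splits into independent integer and fractional parts, and the fractional parts are in uniformly random order.

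The closest work on the reverse direction concerns additive noise. Hillebrand, Imola, Pagh and Sejer \cite{hips} simulate the Laplace and Staircase mechanisms by post-processing the discrete Laplace mechanism. Earlier, Ghosh et al.\ \cite{grs} and Gupte and Sundararajan \cite{gs} studied what can be derived from that mechanism. In these results the whole discretized noisy answer is published. In selection, most noisy answers must stay hidden, yet they influence the real numbers to be reconstructed. On a finite input domain, one can also decompose any private mechanism into finitely many extremal pieces \cite{kiferlin,kov}. That argument supplies neither an efficient algorithm nor a short message. We are not aware of an earlier lossless implementation of Noisy Top-$k$ with Gap, or of a lower bound on the size of one.

Our notions of exact and approximate simulation are Blackwell's comparison of experiments \cite{blackwell} and Le Cam's deficiency \cite{lecam}. Our bounds on the number of outputs are rank arguments. They begin by undoing geometric noise with finite differences, a device used for two-sided geometric noise in \cite{gs,hips}.

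\section{Background}\label{sec:background}

\subsection{Differential Privacy and the Ideal Mechanism}

A randomized algorithm $\mathcal M$ is \emph{$\epsilon$-differentially private} \cite{dp} if $P(\mathcal M(D)\in S)\le e^\epsilon P(\mathcal M(D')\in S)$ for all adjacent datasets $D,D'$ and all sets $S$ of outputs. Post-processing that does not use the data preserves this property.

Fix $n>k\ge1$ and put $m=n-k$. Write $[m]=\{1,\dots,m\}$. We are given $n$ queries of sensitivity $1$ whose answers are multiples of $\gamma$, where $1/\gamma$ is a positive integer. Rounding arbitrary answers down to this grid preserves the sensitivity bound \cite{secure}. From now on \emph{all values are measured in units of $\gamma$}. The input is thus a vector $q\in\Z^n$, and adjacent datasets give vectors with $\|q-q'\|_\infty\le1/\gamma$. Let
\[
\lambda=\frac{\epsilon\gamma}{2k},\qquad a=e^{-\lambda}.
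\]

The \emph{ideal mechanism} \cite{freegap2,secure} computes $\tilde q_i=q_i+X_i$, where the $X_i$ are independent with density $\lambda e^{-\lambda x}$ on $[0,\infty)$. It sorts the indices so that $\tilde q_{j_1}>\dots>\tilde q_{j_n}$, and returns $J=(j_1,\dots,j_k)$ and the gaps $g_i=\tilde q_{j_i}-\tilde q_{j_{i+1}}$ for $i\in[k]$. We call $j_{k+1}$ the \emph{runner-up}. We write $\cI(q)$ for the distribution of $(J,g)$. For a positive integer $T$, we write $\cI_T(q)$ for the distribution obtained by replacing each $g_i$ with $\min(g_i,T)$.

\subsection{Lossless Implementations}

Let $\|\mu\|$ be the total variation norm of a signed measure. The total variation distance between two distributions is half the norm of their difference.

\begin{defi}
An \emph{implementation} consists of a randomized \emph{encoder}, which maps $q\in\Z^n$ to a message in a countable set, and a randomized \emph{decoder}, which sees the message but not $q$. Its \emph{size} is the number of possible messages. It implements $\cI$ (or $\cI_T$) with \emph{error} at most $\delta$ if, for every $q$, the decoded output is within total variation distance $\delta$ of $\cI(q)$ (or $\cI_T(q)$). It is \emph{lossless} if its error is $0$.
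\end{defi}

Here $\delta$ measures fidelity only. All our privacy guarantees are pure.

\subsection{Distributions}

The distribution $\geom(1-a)$ gives mass $(1-a)a^y$ to each integer $y\ge0$. The distribution $\betad(r,t)$ has density proportional to $v^{r-1}(1-v)^{t-1}$ on $(0,1)$. For positive integers $r,t$, it is the law of the $t$-th largest of $r+t-1$ independent uniform variables. Let
\[
\varphi(u)=\frac{1-e^{-\lambda u}}{1-a}\qquad(0\le u\le1).
\]
The integer part of $X_i$ is $\geom(1-a)$, its fractional part has distribution function $\varphi$, and the two are independent (see, e.g., \cite{secure}). Since $\lambda a\le1-a\le\lambda$, we have $a\le\varphi'\le1/a$ on $[0,1]$.

\section{Algorithms}\label{sec:alg}

\subsection{Why Integer Gaps Are Not Enough}

Let $z_i=\lfloor\tilde q_i\rfloor$, and suppose that we publish $J$ and the integer gaps $d_i=z_{j_i}-z_{j_{i+1}}$. A decoder must supply the missing fractional parts. Suppose that $s$ selected and $N$ unselected queries have integer part $z_{j_{k+1}}$, where $N$ includes the runner-up. The fractional part of the runner-up is then the $(s+1)$-th largest of $s+N$ independent draws. The decoder can read $s$ from $d$, but it does not know $N$.

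We cannot simply publish $N$. Start from $q=0$ and lower all but one of the queries outside $J$ by $1/\gamma$. The probability of any outcome $(J,d,N)$ with $N=m$ is multiplied by $a^{(m-1)/\gamma}$. The privacy loss is therefore at least $\epsilon(m-1)/(2k)$.

Instead, we start a counter at $N$ and let it run upward for a random time. Its final value $R$ is the \emph{hint}. The stopping rule is chosen to have two properties. First, the law of the runner-up's fractional part is a mixture over $R$ of laws that do not involve $N$. Second, the hint and the tie-breaking together contribute a factor proportional to $N\cdot\one[N\le R]$ to the probability of an output. We will show that a factor of this form costs no privacy.

\subsection{Notation and Setup}

Table~\ref{tab:notation} lists the notation. A vector $d$ of $k$ nonnegative integers divides the positions $1,\dots,k+1$ into intervals called \emph{blocks}: positions $i$ and $i+1$ share a block exactly when $d_i=0$. The last block is $\{k-s+1,\dots,k+1\}$, where $s$ is the number of trailing zeros of $d$. The algorithms take a \emph{cap} $c\in[m]$ on the hint. The choice $c=m$ is lossless, and smaller caps give shorter messages.

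\begin{table}[ht]
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{cl}
\toprule
Symbol & Meaning\\
\midrule
$m$ & number of unselected queries, $n-k$\\
$\lambda,\ a$ & noise rate per grid step, and $e^{-\lambda}$\\
$g_i,\ d_i$ & real gaps and integer gaps\\
$\bar g_i,\ \bar d_i$ & cumulative gaps $g_i+\dots+g_k$ and $d_i+\dots+d_k$\\
$s,\ N$ & numbers of selected and unselected queries at the runner-up's level\\
$R,\ c$ & the hint and its cap\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Encoder and the Decoder}

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{input}
\Input{$q\in\Z^n$; $k$; a rational $\lambda>0$; a cap $c\in[m]$}
\lFor{$i=1,\dots,n$}{$z_i\gets q_i+\geom(1-e^{-\lambda})$}
$j_1,\dots,j_n\gets$ the indices by decreasing $z$, with ties in uniformly random order\;
\lFor{$i=1,\dots,k$}{$d_i\gets z_{j_i}-z_{j_{i+1}}$}
$s\gets\#\{i\le k: z_{j_i}=z_{j_{k+1}}\}$,\quad $N\gets\#\{i>k: z_{j_i}=z_{j_{k+1}}\}$\;
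$R\gets\min(N,c)$\;
\While{$R<c$ \textup{and} $\bern\big(R/(R+s+1)\big)=1$}{$R\gets R+1$\;}
\Return $J=(j_1,\dots,j_k)$, $d=(d_1,\dots,d_k)$, $R$\;
\caption{Encoder (run by the curator)}\label{alg:enc}
\end{algorithm}

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{input}
\Input{a message $(J,d,R)$; the public parameters $\lambda$ and $c$}
$s\gets$ the number of trailing zeros of $d$\;
draw $V\sim\betad(R,s+2)$ if $R<c$, and $V\sim\betad(c,s+1)$ if $R=c$\;
$U_{k+1}\gets V$\;
$U_{k-s+1},\dots,U_k\gets$ $s$ independent uniform draws from $(V,1)$, in decreasing order\;
\For{\textup{each block other than the last}}{
fill its $U_i$ with independent uniform draws from $(0,1)$, in decreasing order\;}
\lFor{$i=1,\dots,k$}{$g_i\gets d_i+\varphi^{-1}(U_i)-\varphi^{-1}(U_{i+1})$}
\Return $J$, $(g_1,\dots,g_k)$\;
\caption{Decoder (run by anyone)}\label{alg:dec}
\end{algorithm}

Algorithm~\ref{alg:enc} uses $n$ geometric samples, one shuffle and fewer than $c$ coins of rational bias. All of these can be sampled exactly from fair bits with integer arithmetic \cite{cks,secure}. Algorithm~\ref{alg:dec} is defined over the reals and never touches the data. The precision at which it is evaluated therefore affects accuracy only. As in \cite{secure}, the privacy guarantee covers the output and not the running time.

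To implement $\cI_T$, the encoder replaces each $d_i$ with $\min(d_i,T+1)$, and the decoder clamps its gaps at $T$. The replacement preserves the blocks, and $d_i\ge T+1$ forces $g_i>T$. It therefore has no effect on the clamped output. This version has size at most
\begin{equation}\label{eq:size}
(n)_k\,(T+2)^k\,c .
\end{equation}

\section{Proofs}\label{sec:proofs}

We first show that the decoder recovers the ideal mechanism. We then prove privacy, which needs its own argument because we do not obtain the message by post-processing the ideal output.

\subsection{Reconstruction}

\begin{thm}\label{thm:lossless}
Let $\lambda>0$. With $c=m$, Algorithms~\ref{alg:enc} and~\ref{alg:dec} are a lossless implementation of $\cI$. With any $c\in[m]$, their error is at most $\binom{k+c}{c}(e^\lambda-1)^c$. The same statements hold for the clamped version and $\cI_T$.
\end{thm}

The proof uses three lemmas. Let $\nu_{J,d,N}$ be the output distribution of Algorithm~\ref{alg:dec} when $V$ is drawn from $\betad(N,s+1)$ instead.

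\begin{lem}\label{lem:cond}
Run the ideal mechanism, put $z_i=\lfloor\tilde q_i\rfloor$, and define $d$ and $N$ from $z$ and the ideal order. Then $(z,J,d,N)$ is distributed as in Algorithm~\ref{alg:enc}. Given these variables, the ideal output has distribution $\nu_{J,d,N}$.
\end{lem}

\begin{proof}
Write $\tilde q_i=z_i+\varphi^{-1}(U'_i)$. The $z_i-q_i$ are $\geom(1-a)$, the $U'_i$ are uniform, and all are independent. Group the queries by the value of $z_i$. The ideal mechanism orders each group by $U'$. Within a group, this order is uniform and independent of the sorted values of $U'$, and different groups are independent. This gives the first claim.

Now condition on $z$ and the order. Every block other than the last is an entire group, so its values of $U'$ are sorted independent uniforms. The last block consists of the top $s+1$ members of a group of size $s+N$. Its lowest value $V$ is therefore $\betad(N,s+1)$. Given $V$, the other $s$ values are sorted independent uniforms on $(V,1)$. This is the definition of $\nu_{J,d,N}$.
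\end{proof}

\begin{lem}\label{lem:beta}
Fix $s\ge0$ and $N\le c$. Draw $R$ as in Algorithm~\ref{alg:enc}, and then $V$ as in Algorithm~\ref{alg:dec}. Then $V\sim\betad(N,s+1)$.
\end{lem}

\begin{proof}
Multiplying the density of $\betad(r,s+1)$ by $v+(1-v)$ gives the mixture identity
\[
\betad(r,s+1)=\frac{r}{r+s+1}\,\betad(r+1,s+1)+\frac{s+1}{r+s+1}\,\betad(r,s+2).
\]
For $r<c$, the two weights are the probabilities that the counter advances from $r$ and that it stops at $r$. The claim holds for $N=c$ by definition, and follows for smaller $N$ by downward induction.
\end{proof}

\begin{lem}\label{lem:ties}
For every $q$ and every $c\ge1$, we have $P(N>c)\le\binom{k+c}{c}(e^\lambda-1)^c$.
\end{lem}

\begin{proof}
For $x\in\Z$ and a set $S$ of $c$ indices, let $E_{x,S}$ be the event that, among the $z_i$ with $i\notin S$, at most $k$ exceed $x$ and at least $k+1$ are $\ge x$. If $N>c$, take $x=z_{j_{k+1}}$ and $S=\{j_{k+2},\dots,j_{k+c+1}\}$. Then $E_{x,S}$ holds and $z_i=x$ on $S$. For all $i$ and $x$ we have $P(z_i=x)\le(e^\lambda-1)P(z_i>x)$. By independence,
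\[
P(N>c)\le(e^\lambda-1)^c\sum_{x,S}P\big(E_{x,S}\text{ and }z_i>x\text{ for all }i\in S\big).
\]
On the event in the sum, at most $k+c$ entries of $z$ exceed $x$ and at least $k+c+1$ are $\ge x$. So $x$ is the $(k+c+1)$-th largest entry, and $S$ is chosen among at most $k+c$ indices. Each $z$ thus belongs to at most $\binom{k+c}{c}$ of these events.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lossless}]
By Lemma~\ref{lem:cond}, $\cI(q)$ is the average of $\nu_{J,d,N}$ over the encoder's $(J,d,N)$. By Lemma~\ref{lem:beta}, the decoded output has conditional distribution $\nu_{J,d,N}$ whenever $N\le c$. The error is therefore at most $P(N>c)$. This is $0$ for $c=m$, and Lemma~\ref{lem:ties} bounds it in general. Clamping cannot increase the error.
\end{proof}

\subsection{Privacy}

\begin{thm}\label{thm:privacy}
If $\lambda\le1/4$, that is, $\epsilon\gamma\le k/2$, then Algorithm~\ref{alg:enc} is $\epsilon$-differentially private for every cap $c\in[m]$.
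\end{thm}

If $\epsilon\gamma>k/2$, replace $\gamma$ with $\gamma/\lceil2\epsilon\gamma/k\rceil$. The answers still lie on the grid and the ideal mechanism is unchanged. Hence a lossless, $\epsilon$-differentially private integer implementation exists for every rational $\epsilon>0$.

To prove the theorem, take $c=m$ and fix a message $(J,d,r)$. Let $\cL$ be the set of indices outside $J$. For $x\in\Z$, let $N_x$ be the number of $i\in\cL$ with $z_i=x$, and define
\[
F_q(x)=\E\Big[N_x\cdot\one\big[\max_{i\in\cL}z_i=x,\ N_x\le r\big]\Big],\qquad
W(q,t)=\sum_{x\ge t}a^{kx}F_q(x).
\]
Both depend on $q$ only through its entries in $\cL$.

\begin{lem}\label{lem:likelihood}
There is a constant $C$, independent of $q$, such that the probability of the message $(J,d,r)$ on input $q$ is
\[
C\,a^{-(q_{j_1}+\dots+q_{j_k})}\,W\big(q,t(q)\big),\qquad\text{where } t(q)=\max_{i\in[k]}\,(q_{j_i}-\bar d_i).
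\]
\end{lem}

\begin{proof}
Condition on $\max_{i\in\cL}z_i=x$ and $N_x=N$. The message requires $N\le r$ and three further events.

First, $z_{j_i}=x+\bar d_i$ for all $i\in[k]$. This has probability $\prod_i(1-a)a^{x+\bar d_i-q_{j_i}}$ if $x\ge t(q)$, and $0$ otherwise.

Second, the ties must be broken in agreement with $J$. The blocks other than the last contribute a factor that depends only on $d$. In the runner-up's group, $s$ given queries must come first in a given order, which has probability $N!/(N+s)!$.

Third, the counter must advance from $N$ to $r$ and stop there. The probability of stopping once it is at $r$ does not depend on $N$. Moreover,
\[
\frac{N!}{(N+s)!}\prod_{i=N}^{r-1}\frac{i}{i+s+1}=N\cdot\frac{(r-1)!}{(r+s)!}.
\]
Multiplying these probabilities and averaging over $x$ and $N$ gives the formula.
\end{proof}

The next lemma is the main step. Lowering some unselected queries makes them less likely to attain a given maximum, but it makes the remaining ones more likely to do so. We compare the two effects through the pairs of queries that tie.

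\begin{lem}\label{lem:key}
Let $A\subseteq\cL$. Suppose that $q'_i=q_i-1$ for $i\in A$ and $q'_i=q_i$ for $i\in\cL\setminus A$. Then for every integer $t$:
\begin{enumerate}
\item[(i)] $W(q',t)\ge a\,W(q,t)$;
\item[(ii)] if $a^2+a^3\ge1$, then $W(q',t-1)\ge W(q,t)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $B=\cL\setminus A$. All probabilities below refer to input $q$. Put $p_i(x)=P(z_i=x)$, and note that
\begin{equation}\label{eq:mass}
p_i(x+1)\ge a\,p_i(x)\qquad\text{for all }x\in\Z .
\end{equation}
Call an integer vector \emph{admissible} if it has no positive entry and at most $r-1$ zeros. Decreasing or deleting entries preserves admissibility. Consider the vector with entries $z_i-x$ for $i\in A$ and $z_j-y$ for $j\in B$. Let $Q_i(x,y)$ be the probability that it is admissible after entry $i$ is deleted. Define $Q_{ij}(x,y)$ in the same way with two entries deleted. These functions are nondecreasing in $x$ and in $y$. Set
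\begin{align*}
\alpha(x)&=\sum_{i\in A}p_i(x)\,Q_i(x,x), & \alpha^-(x)&=\sum_{i\in A}p_i(x)\,Q_i(x,x-1),\\
\beta(x)&=\sum_{j\in B}p_j(x)\,Q_j(x,x), & \beta^+(x)&=\sum_{j\in B}p_j(x)\,Q_j(x+1,x).
\end{align*}
Writing $N_x$ as a sum of indicators gives
\begin{equation}\label{eq:F}
F_q(x)=\alpha(x)+\beta(x),\qquad F_{q'}(x)=\alpha^-(x+1)+\beta^+(x).
\end{equation}
By \eqref{eq:mass} and monotonicity,
\begin{equation}\label{eq:easy}
\alpha^-(x+1)\ge a\,\alpha(x),\qquad\beta^+(x)\ge\beta(x).
\end{equation}
Hence $F_{q'}\ge aF_q$, which proves (i).

For (ii), we examine the effect of a single entry $i$. Fix all other entries. If they do not form an admissible vector, the whole vector is never admissible. If they do, admissibility means that entry $i$ is at most $0$, or at most $-1$ when there are already $r-1$ zeros. Raising the level subtracted from $z_i$ from $x$ to $x+1$ then increases the conditional probability of admissibility by $p_i(x+1)$ or by $p_i(x)$. Both are at least $a\,p_i(x)$. Raising it from $x-1$ to $x$ increases the probability by $p_i(x)$ or by $p_i(x-1)$. Both are at most $p_i(x)/a$.

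We now raise the levels one entry at a time and obtain
\begin{align*}
Q_j(x+1,x)-Q_j(x,x)&\ge a\sum_{i\in A}p_i(x)\,Q_{ij}(x,x) &&(j\in B),\\
Q_i(x,x)-Q_i(x,x-1)&\le a^{-1}\sum_{j\in B}p_j(x)\,Q_{ij}(x,x) &&(i\in A).
\end{align*}
In the first line all intermediate levels are at least $x$, so the other entries are admissible with probability at least $Q_{ij}(x,x)$. In the second line they are at most $x$, so this probability is at most $Q_{ij}(x,x)$. Multiply the first line by $p_j(x)$ and sum over $j$. Multiply the second by $p_i(x)$ and sum over $i$. The same double sum appears on both right-hand sides, so
\begin{equation}\label{eq:pairs}
\beta^+(x)-\beta(x)\ge a^2\big(\alpha(x)-\alpha^-(x)\big).
\end{equation}

For a bounded function $f$, write $\langle f\rangle=\sum_{x\ge t}a^{kx}f(x)$. Dropping the term $x=t$ and applying \eqref{eq:easy} gives $\langle\alpha^-\rangle\ge a^{k+1}\langle\alpha\rangle$. By \eqref{eq:F} and \eqref{eq:pairs},
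\begin{align*}
W(q',t-1)-W(q,t)
&\ge a^{-k}\langle\alpha^-\rangle+\langle\beta^+\rangle-\langle\alpha\rangle-\langle\beta\rangle\\
&\ge(a^{-k}-a^2)\langle\alpha^-\rangle-(1-a^2)\langle\alpha\rangle\\
&\ge(a+a^2-a^{k+3}-1)\langle\alpha\rangle .
\end{align*}
Since $k\ge1$, the last coefficient is at least $a+a^2-a^4-1=(1-a)(a^2+a^3-1)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
The output with cap $c$ is obtained from the output with cap $m$ by replacing $R$ with $\min(R,c)$. We may therefore assume that $c=m$. Let $P_q$ be the probability of a fixed message on input $q$. Note that $a^2+a^3\ge e^{-1/2}+e^{-3/4}>1$. We claim that
\begin{equation}\label{eq:unit}
P_{q-b}\ge a^kP_q\qquad\text{for all }q\in\Z^n\text{ and }b\in\{0,1\}^n .
\end{equation}
Apply Lemma~\ref{lem:likelihood}. If $b$ equals $1$ on all of $J$, the power of $a$ in that lemma is multiplied by $a^k$ and $t(q-b)=t(q)-1$. The claim then follows from Lemma~\ref{lem:key}(ii). Otherwise, the power of $a$ is multiplied by at least $a^{k-1}$ and $t(q-b)\le t(q)$. Since $W$ is nonincreasing in $t$, the claim follows from Lemma~\ref{lem:key}(i).

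Now let $\|q-q'\|_\infty\le1/\gamma$. Subtracting $1/\gamma$ from every entry of $q'$ does not change the output distribution. The resulting vector is $q$ minus a vector in $\{0,\dots,2/\gamma\}^n$, and the latter is a sum of $2/\gamma$ vectors in $\{0,1\}^n$. Repeated use of \eqref{eq:unit} gives $P_{q'}\ge a^{2k/\gamma}P_q=e^{-\epsilon}P_q$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{The Number of Messages}

The next two theorems apply to arbitrary encoders and decoders. They assume neither privacy nor efficiency.

\begin{thm}\label{thm:exactlb}
For every $\lambda>0$ and $T\ge2$, every lossless implementation of $\cI_T$ has size at least $(n)_k(T-1)^k(n-k)$.
\end{thm}

\begin{thm}\label{thm:approxlb}
Let $\lambda\le1/4$, $T\ge3$ and $c\in[m]$. Every implementation of $\cI_T$ with error at most $(\lambda/120)^{k+c}$ has size at least $\frac12(n)_k(T-2)^kc$.
\end{thm}

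Fix an implementation of finite size. Each message determines a distribution of decoded outputs. Let $\cV$ be the linear span of these distributions, so that the size is at least $\dim\cV$. We show that the measures $\nu_{J,d,N}$ lie in or near $\cV$, and that many of them are linearly independent.

\begin{lem}\label{lem:pin}
Suppose that the error is at most $\delta$, and let $\kappa=(1+a)/(1-a)$. For every $J$, every $d\in[T-1]^k$ and every $N\in[m]$, there is $\mu\in\cV$ with $\|\nu_{J,d,N}-\mu\|\le2\delta\kappa^{k+N}$.
\end{lem}

\begin{proof}
Let $\pi_x$ be the mass function of $x+\geom(1-a)$. Then $(\pi_x-a\pi_{x+1})/(1-a)$ is the point mass at $x$. Let $O(z)$ be the law of the clamped ideal output given the integer parts $z$. It does not depend on $q$, and
\[
\cI_T(q)=\sum_{z\in\Z^n}\Big(\prod_i\pi_{q_i}(z_i)\Big)O(z).
\]
Let $S$ consist of the indices in $J$ and $N$ other indices. Put $z^*_{j_i}=\bar d_i$, and put $z^*=0$ on the other $N$ indices. For $b\in\{0,1\}^S$ and a positive integer $H$, let $q^b$ equal $z^*+b$ on $S$ and $-H$ elsewhere. By multilinearity,
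\[
(1-a)^{-|S|}\sum_{b\in\{0,1\}^S}(-a)^{\sum_ib_i}\,\cI_T(q^b)
\]
is the average of $O(z)$ when $z=z^*$ on $S$ and the other entries are independent with law $\pi_{-H}$. As $H\to\infty$, those entries are all negative with probability tending to $1$. In that case $O(z)=\nu_{J,d,N}$ by Lemma~\ref{lem:cond}, since $g_i<d_i+1\le T$ and no gap is clamped.

Each $\cI_T(q^b)$ is within $2\delta$ of $\cV$ in norm, and the absolute values of the coefficients sum to $\kappa^{k+N}$. Letting $H\to\infty$ bounds the distance from $\nu_{J,d,N}$ to $\cV$. This distance is attained because $\cV$ has finite dimension.
\end{proof}

We describe outputs by their cumulative gaps $\bar g$. Define
\[
\Gamma_N(w)=\int_0^we^{-k\lambda v}\,N\varphi(v)^{N-1}\varphi'(v)\,dv\qquad(0\le w\le1).
\]

\begin{lem}\label{lem:density}
Let $d,d'\in[T-1]^k$ and $y\in(0,1)^k$.
\begin{enumerate}
\item[(i)] Under $\nu_{J,d,N}$, the density of $\bar g$ at $\bar d+y$ is $\Gamma_N(1-\max_iy_i)\prod_i\varphi'(y_i)$.
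\item[(ii)] The value $\bar g=\bar d+y$ can occur under $\nu_{J,d',N}$ only if there is $v\in[0,1)$ with $\bar d'_i-\bar d_i=\lfloor v+y_i\rfloor$ for all $i$.
\end{enumerate}
\end{lem}

\begin{proof}
All blocks are singletons. So under $\nu_{J,d,N}$ we have $\bar g_i=\bar d_i+u_i-v$, where $u_1,\dots,u_k,v\in[0,1)$ are independent, each $u_i$ has distribution function $\varphi$, and $v$ has distribution function $\varphi^N$. Given $v$, the density at $\bar d+y$ is $\prod_i\varphi'(v+y_i)=e^{-k\lambda v}\prod_i\varphi'(y_i)$ if $v<1-\max_iy_i$, and $0$ otherwise. This proves (i). For (ii), the equation $\bar d'_i+u_i-v=\bar d_i+y_i$ says that $v+y_i$ has integer part $\bar d'_i-\bar d_i$ and fractional part $u_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exactlb}]
By Lemma~\ref{lem:pin}, $\cV$ contains the $(n)_k(T-1)^km$ measures $\nu_{J,d,N}$ with $d\in[T-1]^k$. It suffices to show that they are linearly independent. Different $J$ give disjoint supports, so fix $J$ and suppose that $\sum_{d,N}\xi_{d,N}\,\nu_{J,d,N}=0$ is a nontrivial relation.

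Among the $d$ that have a nonzero coefficient, choose one for which $\bar d$ is maximal in the coordinatewise order. By Lemma~\ref{lem:density}(ii), only vectors $d'$ with $\bar d'\ge\bar d$ give mass to the cube $\bar d+(0,1)^k$. So only $d$ contributes there. By Lemma~\ref{lem:density}(i), $\sum_N\xi_{d,N}\Gamma_N$ vanishes on $(0,1)$. Differentiating shows that the polynomial $\sum_NN\xi_{d,N}\,p^{N-1}$ vanishes at $p=\varphi(w)$ for all $w\in(0,1)$. Hence $\xi_{d,N}=0$ for all $N$, a contradiction.
\end{proof}

Theorem~\ref{thm:approxlb} needs a quantitative form of the last step.

\begin{lem}\label{lem:poly}
For all real $\xi_1,\dots,\xi_c$, the function $\Gamma=\sum_{N=1}^c\xi_N\Gamma_N$ satisfies
\[
\int_0^{1/2}|\Gamma(w)|\,dw\ \ge\ \frac{a^{k+1}}{2\cdot40^{c}}\sum_{N=1}^c|\xi_N| .
\]
\end{lem}

\begin{proof}
Let $f(p)=\sum_N\xi_Np^N$. Integration by parts gives
\[
f(\varphi(w))=\int_0^we^{k\lambda v}\Gamma'(v)\,dv=e^{k\lambda w}\Gamma(w)-k\lambda\int_0^we^{k\lambda v}\Gamma(v)\,dv .
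\]
Therefore
\[
\int_0^{1/2}|f(\varphi(w))|\,dw\le e^{k\lambda/2}\Big(1+\frac{k\lambda}2\Big)\int_0^{1/2}|\Gamma|\le a^{-k}\int_0^{1/2}|\Gamma| .
\]
We have $\varphi'\le1/a$, and $\varphi(1/2)\ge1/2$ by concavity. So the left-hand side is at least $a\int_0^{1/2}|f|$.

It remains to show that $\sum_N|\xi_N|\le2\cdot40^c\int_0^{1/2}|f|$. The Legendre polynomials on $[0,1/2]$ are
\[
L_j(p)=\sum_{i=0}^j(-1)^{i+j}\binom ji\binom{j+i}i(2p)^i .
\]
They are orthogonal on that interval, with $|L_j|\le1$ and $\int_0^{1/2}L_j^2=1/(4j+2)$. The coefficient of $L_j$ in $f$ thus has absolute value at most $(4j+2)\int_0^{1/2}|f|$. The absolute values of the monomial coefficients of $L_j$ sum to at most $\sum_i\binom ji2^{j+2i}=10^j$. Finally, $\sum_{j=0}^c(4j+2)10^j\le2(c+1)^210^c\le2\cdot40^c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approxlb}]
Keep only the triples $(J,d,N)$ with $d\in[T-1]^k$, $\bar d_1$ even and $N\le c$. There are at least $\frac12(n)_k(T-2)^kc$ of them. For each kept pair $(J,d)$, let $\cB_{J,d}$ be the set of outputs with indices $J$ and
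\[
\bar g\in\bar d+\big(\tfrac12,1\big)\times\big(0,\tfrac12\big)^{k-1}.
\]
These sets are disjoint. On $\cB_{J,d}$, the largest coordinate of $y=\bar g-\bar d$ is $y_1$. If some $d'\ne d$ gives mass to this set, Lemma~\ref{lem:density}(ii) therefore forces $\bar d'_1=\bar d_1+1$, so $d'$ was not kept.

Take any linear combination of the kept measures, and integrate the absolute value of its density over each $\cB_{J,d}$. Lemma~\ref{lem:density}(i), the bound $\varphi'\ge a$ and Lemma~\ref{lem:poly} give
\begin{equation}\label{eq:stable}
\Big\|\sum\xi_{J,d,N}\,\nu_{J,d,N}\Big\|
\ge a^k\,2^{1-k}\,\frac{a^{k+1}}{2\cdot40^c}\sum|\xi_{J,d,N}|
\ge5^{-k}40^{-c}\sum|\xi_{J,d,N}| .
\end{equation}
The last step uses $a^{2k+1}\ge a^{3k}$ and $a^3\ge e^{-3/4}>2/5$.

We also have $\kappa\le2/(\lambda a)\le3/\lambda$. By Lemma~\ref{lem:pin}, each kept measure has an approximant in $\cV$ at distance at most
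\[
2\,(\lambda/120)^{k+c}\,(3/\lambda)^{k+c}=2\cdot40^{-k-c}<5^{-k}40^{-c}.
\]
A nontrivial linear relation among these approximants would contradict \eqref{eq:stable}. So $\dim\cV$ is at least the number of kept triples.
\end{proof}

\begin{cor}\label{cor:tight}
Let $\lambda\le1/4$, $T\ge4k$ and $0<\delta\le\lambda^{18k}$. Put $\Lambda=\log(1/\delta)/\log(1/\lambda)$ and $M=(n)_kT^k\min(m,\Lambda)$. Every implementation of $\cI_T$ with error at most $\delta$ has size at least $M/36$. With a suitable cap, the clamped Algorithms~\ref{alg:enc} and~\ref{alg:dec} have error at most $\delta$ and size at most $7M$, and the encoder is $\epsilon$-differentially private.
\end{cor}

\begin{proof}
We have $\delta=\lambda^\Lambda$ and $\Lambda\ge18k$. Also, $(T-2)^k\ge T^k/2$ and $(T+2)^k\le e^{1/2}T^k$.

For the lower bound, take $c=\min(m,\lfloor2\Lambda/9\rfloor-k)$, which is at least $\min(m,\Lambda/9)$. Since $\lambda\le1/4$, we have $\lambda/120\ge\lambda^{9/2}$, and so $(\lambda/120)^{k+c}\ge\delta$. Theorem~\ref{thm:approxlb} gives size at least $M/36$.

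For the upper bound, take $c=\min(m,\lceil3\Lambda+3k/2\rceil)\le4\min(m,\Lambda)$. By \eqref{eq:size}, the size is at most $4e^{1/2}M\le7M$. If $c=m$, the error is $0$. Otherwise we use $2\le\lambda^{-1/2}$ and $2(e^\lambda-1)\le2.3\lambda\le\lambda^{1/3}$. Theorem~\ref{thm:lossless} then bounds the error by $2^{k+c}(e^\lambda-1)^c\le\lambda^{c/3-k/2}\le\delta$. Privacy follows from Theorem~\ref{thm:privacy}, because clamping is post-processing.
\end{proof}

\subsection{Finer Rounding}

On our inputs, the algorithm of \cite{secure} with target resolution $\gamma/\ell$ releases $J$ and the integers $\lfloor\ell g_i\rfloor$. After clamping, it has $(n)_k(\ell T+1)^k$ outputs. The next theorem shows that error $\delta$ requires $\ell=\Omega(\delta^{-1/2})$, however these outputs are post-processed.

\begin{thm}\label{thm:rounding}
For all $n>k\ge1$ and $\lambda>0$, there is $C>0$ such that the following holds for all positive integers $\ell$ and $T$. If the encoder draws $(J,g)\sim\cI_T(q)$ and releases $(J,\lfloor\ell g_1\rfloor,\dots,\lfloor\ell g_k\rfloor)$, then every decoder has error at least $C/\ell^2$ for $\cI_T$. The same holds without clamping.
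\end{thm}

\begin{proof}
Let $\mu_0$ and $\mu_1$ be the target distributions for the inputs $(0,0,\dots,0)$ and $(1,0,\dots,0)$. Let $\mu=\mu_0+\mu_1$ and $\theta=d\mu_1/d\mu\in[0,1]$. For a function $h$ with values in $[0,1]$, put $\rho(h)=\int h^2\,d\mu_0+\int(1-h)^2\,d\mu_1$. Expanding the squares gives
\[
\rho(h)-\rho(\theta)=\int(h-\theta)^2\,d\mu .
\]
Suppose that a decoder has error $\delta$. For an output $\omega$, let $h(\omega)$ be the expected value of $\theta$ at the result of rounding $\omega$ and then decoding. Jensen's inequality and the error bound give $\rho(h)\le\rho(\theta)+2\delta$. Hence $\int(h-\theta)^2\,d\mu\le2\delta$.

Let $\cB$ be the set of outputs with $J=(1,\dots,k)$ and $g\in[\frac1{4k},\frac1{2k}]^k$. No gap is clamped there. Let $X$ be the maximum of $m$ independent copies of $X_1$, and put $\Psi(t)=\E\big[e^{-k\lambda X}\one[X\ge t]\big]$. Conditioning on the runner-up's noisy value shows that, for either input $q$, the density on $\cB$ is
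\[
\lambda^k\exp\Big(-\lambda\sum_{i\le k}(\bar g_i-q_i)\Big)\,\Psi\Big(\max_{i\le k}\,(q_i-\bar g_i)\Big).
\]
So $\theta/(1-\theta)=e^\lambda\,\Psi(1-\bar g_1)/\Psi(0)$ on $\cB$, where $\bar g_1\in[\frac14,\frac12]$. The function $\Psi$ has a continuous negative derivative on $(0,\infty)$. By compactness, there is $\eta>0$, depending only on $n,k,\lambda$, such that both $\partial\theta/\partial g_1$ and the density of $\mu$ are at least $\eta$ on $\cB$.

Fix $g_2,\dots,g_k$. As a function of $g_1\in[\frac1{4k},\frac1{2k}]$, $h$ is constant on each of at most $\ell$ intervals. On an interval of length $w$, we have $\int(h-\theta)^2\,dg_1\ge\eta^2w^3/12$. The lengths sum to $1/(4k)$, so their cubes sum to at least $(4k)^{-3}\ell^{-2}$. Integrating over the remaining gaps gives
\[
2\delta\ge\frac{\eta^3}{12\,(4k)^{k+2}\,\ell^2}.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

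On inputs that lie on a grid, Noisy Top-$k$ with Gap can be implemented with integer arithmetic at no cost in information or in the pure privacy parameter. It suffices to publish the selected indices, their integer gaps and one randomized tie count. When $\epsilon\gamma\le k/2$, the number of messages is optimal up to a factor $1+o(1)$ for exact reconstruction as $T/k\to\infty$, and up to an absolute constant for the errors covered by Corollary~\ref{cor:tight}. When $\epsilon\gamma>k/2$, our construction subdivides the grid and no longer matches Theorem~\ref{thm:exactlb}. We do not know whether privacy forces a longer message in that range.

\end{document}
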